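# ONE ROUND AT A TIME: A SHORT CONVERGENCE PROOF FOR PIPETEMPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In asynchronous pipeline training with stagewise accumulation, the stages update at different rates and gradients are evaluated at mixed weight versions. The existing convergence proof for stochastic conditional-gradient updates in this setting runs on an interpolated trajectory and transfers estimates to and from it. We give a shorter proof that uses only weights the algorithm computes. It groups microbatches into rounds and treats each round as one descent step between two gradient reads. The momentum error of a round is bounded in total, using the fact that each gradient receives total weight at most one at every stage. This proves the full PipeTempo theorem, including its bound for arbitrary stage stepsizes, with the original assumptions, parameters and explicit budget.

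## 1 INTRODUCTION

This paper shows that *an asynchronous pipeline can be analyzed directly at the points where it reads its gradients*. Our subject is Theorem 1 of the PipeTempo paper (Anonymous, 2026), which we call the source. For stochastic conditional-gradient (SCG) updates with momentum, it guarantees an expected loss gap $\varepsilon$ after $\widetilde O(\varepsilon^{-3})$ microbatches. Delays and accumulation intervals affect only a lower-order term.

The difficulty is that one microbatch triggers updates at only some stages. The source therefore interpolates the weights, so that every stage moves at every microbatch. It must then track the momentum at each interpolated point, transfer the Kurdyka–Łojasiewicz (KL) assumption from the reads to those points, and transfer the result back to the returned model. A second pass through the recurrence handles the zero initial momentum.

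This suggests a question: *Is there a time scale on which the actual reads already descend?* There is. Take a round as long as the maximum staleness plus the memory of the momentum. Over such a round, all stages process nearly the same number of microbatches, and the model moves little enough for one linearization to suffice.

**Contributions.** **(i) Descent between actual reads.** Our recurrence contracts at reads, where KL is assumed, and ends at the returned model. The complexity proof needs neither the interpolation nor the two transfers (equations (7) and (35) and Lemma 2 of the source). A count of the updates in a round replaces all three.

**(ii) A total error bound in place of pointwise tracking.** Summing over a stage's updates first cancels its accumulation interval from the momentum weights (Lemma 2). This replaces the source's Lemma 3.

**(iii) The full theorem from one bound.** The initial momentum error is dominated by the drift error, so the source's second pass and its geometric convolution (40) are unnecessary. Direct substitution gives accuracy $3\varepsilon/5$ with the original budget. We also recover the source's finite-horizon bound with its exact constants.

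## 2 Related Work

SCG with momentum was analyzed by Pethick et al. (2025) and Kovalev (2025), and under a $\mu$-KL condition by Islamov et al. (2026). Our Lemma 1 is the containment and oracle argument of these works and the source, with a slightly larger margin. Splitting momentum error into initialization, drift and noise follows Cutkosky & Mehta (2020). Related asynchronous analyses treat delayed full-model gradients (Sadiev et al., 2026; Zmushko et al., 2026) or randomly sampled stages (Ilin & Richtárik, 2026).

The closest work is the source. We keep its use of stage-independent coefficient bounds to avoid a factor of the pipeline depth. We also use its observation that smoothness and KL bound the initial gap. A preprint with the same title (Maranjyan et al., 2026) adds Nesterov momentum and other stagewise momentum profiles, again by interpolation and transfer. Remark 1 covers Nesterov momentum; we do not treat the other profiles.

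Measuring progress over a window in which every block updates is classical (Bertsekas & Tsitsiklis, 1989; Tseng, 1991), and Braun et al. (2024) use it for block Frank–Wolfe methods. Exchanging sums over momentum weights is also standard; see, for example, Défossez et al. (2022). Our contribution is to combine these two devices on the sequence of reads.

## 3 PipeTempo

The objective is $F(x)=\mathbb E_\xi[f(x;\xi)]$ on a product $\mathcal X=\prod_{s=1}^S\mathcal X_s$ of finite-dimensional real inner-product spaces. Stage $s$ holds block $x_s$. It has a norm $\|\cdot\|_s$, an integer delay $\delta_s\ge0$ and an integer accumulation interval $m_s\ge1$.

**Gradient reads.** A run starts from a fixed $x^0$ and uses independent copies $\xi_0,\dots,\xi_{T-1}$ of $\xi$. Let $x_s^k$ be block $s$ after $k$ updates, and write $a_+=\max\{a,0\}$. Microbatch $t$ computes

$$g^t=\nabla f(y^t;\xi_t),\qquad y_s^t=x_s^{v_s(t)},\qquad v_s(t)=\lfloor (t-\delta_s)_+/m_s\rfloor. \tag{1}$$

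**Optimizer updates.** Stage $s$ makes $T_s=\lfloor T/m_s\rfloor$ updates. With $d_s^0=0$, update $k\in\{0,\dots,T_s-1\}$ is

$$d_s^{k+1}=(1-\alpha_s)d_s^k+\alpha_s\bar g_s^k,\qquad \bar g_s^k=\frac1{m_s}\sum_{j=km_s}^{(k+1)m_s-1}g_s^j, \tag{2}$$

$$x_s^{k+1}=(1-\gamma_s)x_s^k+\gamma_s\eta\,\mathrm{lmo}_s(d_s^{k+1}). \tag{3}$$

The oracle $\mathrm{lmo}_s(d)$ is a measurable choice of minimizer of $\langle d,u\rangle$ over $\|u\|_s\le1$. The run returns $x^{\rm out}=(x_s^{T_s})_s$.

In the physical pipeline, $\delta_s=S-s$. PipeTempo takes $m_s=\max\{1,\delta_s\}$, and PipeDream (Narayanan et al., 2019) takes $m_s=1$. The proof allows any fixed $\delta_s$ and $m_s$.

## 4 Theory

The schedule enters through

$$M=\max_s m_s,\qquad H=\max_s(\delta_s+m_s-1),\qquad K_T=\min_s m_sT_s.$$

We take $T\ge M$. Note that $H\ge M-1$, $K_T\ge T-M+1$, and $t-H\le m_sv_s(t)\le t$.

**Assumptions.** Equip $\mathcal X$ with $\|x\|=\max_s\|x_s\|_s$, whose dual is $\|h\|_*=\sum_s\|h_s\|_{s,*}$. Let $\|\cdot\|_2$ be the norm of the product inner product, and fix $\rho>0$ with $\|h\|_*\le\rho\|h\|_2$. The three assumptions are those of the source.

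**Assumption 1** (Smoothness). For some $L>0$, $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 2** (Expected $\mu$-KL). The infimum $F_*$ of $F$ is finite. For some $\mu>0$, $\mathbb E\|\nabla F(y^t)\|_*\ge\mu\,\mathbb E[F(y^t)-F_*]$ whenever $0\le t<K_T$.

**Assumption 3** (Noise). The map $\nabla f$ is jointly measurable. For every $x$, $\mathbb E_\xi\nabla f(x;\xi)=\nabla F(x)$ and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla F(x)\|_2^2\le\sigma^2$.

Write $\Delta_0=F(x^0)-F_*$ and $G=\|\nabla F(x^0)\|_*$. For a target $0<\varepsilon<\Delta_0$, the source prescribes

$$\eta\ge\max\Big\{2\|x^0\|,\ \frac{16\Lambda}{\mu}\Big\},\qquad \Lambda=\log\frac{4(\Delta_0+4G/\mu)}{\varepsilon}, \tag{4}$$

$$\gamma_s=\frac{m_s}{2T},\qquad \alpha=\min\Big\{\frac1{4M},\ \frac{\mu^2\varepsilon^2}{2048\rho^2\sigma^2}\Big\},\qquad \alpha_s=1-(1-\alpha)^{m_s}, \tag{5}$$

with $\alpha=1/(4M)$ if $\sigma=0$.

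**Theorem 1** (Iteration complexity; Proof in Appendix A). *Let $0<\varepsilon<\Delta_0$. Use (5) with $\eta=16\Lambda/\mu$, and suppose $\eta\ge2\|x^0\|$. If the run satisfies Assumptions 1–3 with these constants, then $\mathbb E[F(x^{\rm out})-F_*]\le\varepsilon$ for a budget*

$$\boxed{T=O\left(\max\left\{\frac{L(H+M)}{\mu^2\varepsilon},\ \frac{L\rho^2\sigma^2}{\mu^4\varepsilon^3}\right\}\Lambda\right).} \tag{6}$$

As in the source, reading (6) as a rate in $\varepsilon$ requires one $\mu$ that is valid for all the runs.

*Proof sketch.* Take $R\approx H+1/\alpha$ and apply smoothness once, from $y^t$ to $y^{t+R}$. Each update in between descends along its block of $\nabla F(y^t)$, up to its momentum error. Outside three boundary rounds, every stage advances by at least $5R/6$ microbatches. The total descent is then a multiple of $\|\nabla F(y^t)\|_*$, to which Assumption 2 applies directly. Exchanging two sums bounds the total momentum error, and unrolling the recurrence gives the result. □

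## 5 Conclusion

On the time scale $H+1/\alpha$, an asynchronous pipeline takes an ordinary inexact descent step from one read to a later one. The PipeTempo theorem then follows from an estimate for one update, an estimate for the total error of a round, and a scalar recurrence.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proof has not been checked by a proof assistant.

## A Convergence proofs

This appendix proves both parts of the source's detailed theorem. It invokes no result from the cited papers.

**Conventions.** Write $q=1-\alpha$ and $\Delta_t=\mathbb E[F(y^t)-F_*]$. For general stage stepsizes, put

$$\underline\gamma=\min_s\frac{\gamma_s}{m_s},\qquad \overline\gamma=\max_s\frac{\gamma_s}{m_s},\qquad \kappa=\overline\gamma/\underline\gamma,\qquad c=\frac{\mu\eta\underline\gamma}{4}.$$

The length of a round and its distance scale are

$$R=H+1+\lfloor1/\alpha\rfloor,\qquad r=\eta\overline\gamma R.$$

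We will always have $1/\alpha\ge4M\ge4$, so

$$R\ge5M,\qquad R\ge H+1/\alpha,\qquad 10R\le2+12H+12/\alpha. \tag{7}$$

**Theorem 1 (detailed statement).** *Let Assumptions 1–3 hold.*

***(i) General bound and choice of stage stepsizes.*** *Suppose that $0<\alpha\le1/(4M)$, $\alpha_s=1-q^{m_s}$, $\gamma_s>0$, $T\ge M$, $\|x^0\|\le\eta/2$, $T\overline\gamma\le1/2$ and $0<c\le1$. With $P=1+2\mu\eta\overline\gamma H$, define*

$$\mathcal B=\Big(1-\frac cP\Big)^{K_T}\Delta_0+\frac{\kappa P}{\mu}\Big[4L\eta\overline\gamma\Big(2+\frac{25}2H+\frac{12}\alpha\Big)+8\sqrt2\,\rho\sigma\sqrt\alpha\Big]+\frac{2\eta\overline\gamma G}{\alpha}.$$

*Then*

$$\mathbb E[F(x^{\rm out})-F_*]\le\Big(\sqrt{\mathcal B}+\sqrt{2L}\,\eta\overline\gamma(M-1)\Big)^2. \tag{8}$$

*With $\underline\gamma$ and the other parameters fixed, the choice $\gamma_s=m_s\underline\gamma$ minimizes both summands in (8). If $\mu r\le1/12$, the following stronger bound holds:*

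$$\boxed{\mathbb E[F(x^{\rm out})-F_*]\le(1-c)^T\Delta_0+\frac\kappa\mu\big(40Lr+11\rho\sigma\sqrt\alpha\big)+\frac{2\eta\overline\gamma G}{\alpha}.} \tag{9}$$

***(ii) Selected parameters and iteration complexity.*** *Let $0<\varepsilon<\Delta_0$, use (4) and (5), and suppose*

$$T\ge\max\Big\{2M,\ \frac{8L\eta}{\mu\varepsilon}\Big(2+12H+\frac{12}\alpha\Big)\Big\}. \tag{10}$$

*Then $\mathbb E[F(x^{\rm out})-F_*]<3\varepsilon/5$. When $\eta=16\Lambda/\mu$, the least such $T$ satisfies (6).*

The quantity $\mathcal B$ is exactly the source's $\mathcal B_z$, and (10) is its budget (16). Bound (9) and the factor $3/5$ are small improvements.

### Proof of part (i): the finite-horizon loss bound

Since $\gamma_s\le m_s/(2T)\le1/2$, all weights have norm at most $\eta$. In particular, the expectations below are finite. Integrating Assumption 1 along a segment gives

$$F(x+u)\le F(x)+\langle\nabla F(x),u\rangle+\tfrac L2\|u\|^2. \tag{11}$$

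Minimizing over $u$ shows that $\|\nabla F(x)\|_*^2\le2L(F(x)-F_*)$. For $0\le t<K_T$, Assumption 2 and Jensen's inequality then give

$$\mu\Delta_t\le\mathbb E\|\nabla F(y^t)\|_*\le\sqrt{2L\Delta_t},\qquad\text{hence}\qquad \Delta_t\le\frac{2L}{\mu^2},\quad G\le\frac{2L}\mu. \tag{12}$$

We first assume that $T\ge3R$ and $\mu r\le1/12$. This is the only case needed for part (ii). The other cases follow from (11) and (12) without a descent argument, and are checked afterwards.

**Rounds.** Extend the reads to all integers $t$ by

$$v_s(t)=\min\big\{\lfloor(t-\delta_s)_+/m_s\rfloor,\ T_s\big\},\qquad y_s^t=x_s^{v_s(t)}.$$

This agrees with (1) during the run. It gives $y^t=x^0$ for $t\le0$ and $y^t=x^{\rm out}$ for $t\ge T+H$. Rounding down changes a difference by less than one, and $m_s\le R/5$, so

$$m_s|v_s(j)-v_s(t)|\le|j-t|+R/5\qquad\text{for all }j,t. \tag{13}$$

The *round* starting at $t\ge0$ leads from $y^t$ to $y^{t+R}$. At stage $s$ it consists of the updates in the deterministic set

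$$I_s=\{k:\ v_s(t)\le k<v_s(t+R)\}.$$

Call the round *full* if $R\le t\le T-R$. In that case $t<K_T$, and neither the positive part nor the cap in $v_s$ is active, so $|I_s|\ge\lfloor R/m_s\rfloor$. Using (13) and the inequality $\lfloor a\rfloor\ge5a/6$ for $a\ge5$, we obtain

$$m_s|I_s|\le\tfrac65R\ \text{ in every round},\qquad m_s|I_s|\ge\tfrac56R\ \text{ in a full round}. \tag{14}$$

**Descent from one update.** The weights stay well inside the ball of radius $\eta$, so the oracle term dominates the weight decay.

**Lemma 1** (One update). *For every update and every $h_s\in\mathcal X_s$, we have $\|x_s^{k+1}-x_s^k\|_s\le1.7\eta\gamma_s$ and*

$$\langle h_s,x_s^{k+1}-x_s^k\rangle\le\eta\gamma_s\big(-0.3\|h_s\|_{s,*}+2\|d_s^{k+1}-h_s\|_{s,*}\big).$$

*Proof.* We have $\gamma_s\le1/(2T_s)$, and $T_s\ge15$ because $T\ge3R\ge15M$. The sequence $(1-\frac1{2n})^n$ is increasing, so (3) gives

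$$\eta-\|x_s^k\|_s\ge(1-\gamma_s)^k\,\frac\eta2\ge\Big(\frac{29}{30}\Big)^{15}\frac\eta2>0.3\eta.$$

Put $d=d_s^{k+1}$. The update is $\gamma_su$, where $u=\eta\,\mathrm{lmo}_s(d)-x_s^k$. Thus $\|u\|_s\le1.7\eta$ and $\langle d,u\rangle\le-0.3\eta\|d\|_{s,*}$. It follows that

$$\langle h_s,u\rangle\le-0.3\eta\|d\|_{s,*}+1.7\eta\|d-h_s\|_{s,*}.$$

Now use $\|d\|_{s,*}\ge\|h_s\|_{s,*}-\|d-h_s\|_{s,*}$. □

Together with (13), the lemma yields

$$\|y^j-y^t\|\le1.7\eta\overline\gamma\,(|j-t|+R/5). \tag{15}$$

**Momentum error over a round.** We weight each update by $m_s$, the number of microbatches it represents. A gradient then receives total weight at most one at every stage, whatever the accumulation interval.

**Lemma 2** (Total momentum error). *For the round starting at $t\ge0$, let $h=\nabla F(y^t)$. Then*

$$\mathbb E\sum_s\sum_{k\in I_s}m_s\|d_s^{k+1}-h_s\|_{s,*}\le R\big(3.4Lr+1.2\rho\sigma\sqrt\alpha\big)+b_t,$$

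*where $b_t=\sum_s\sum_{k\in I_s}m_sq^{m_s(k+1)}\|\nabla_sF(x^0)\|_{s,*}$.*

*Proof.* For $j\in\mathbb Z$, let

$$a_{s,k}^j=\frac{\alpha_s}{m_s}(1-\alpha_s)^{k-\lfloor j/m_s\rfloor}\quad\text{if }j<m_s(k+1),$$

and let $a_{s,k}^j=0$ otherwise. These weights sum to one over $j$, and the negative indices carry mass $q^{m_s(k+1)}$. Write $\epsilon^j=g^j-\nabla F(y^j)$. Since $y^j=x^0$ for $j<0$, unrolling (2) gives

$$d_s^{k+1}-h_s=\sum_{j\in\mathbb Z}a_{s,k}^j\big(\nabla_sF(y^j)-h_s\big)+\underbrace{\sum_{j=0}^{T-1}a_{s,k}^j\epsilon_s^j}_{N_s^k}-q^{m_s(k+1)}\nabla_sF(x^0). \tag{16}$$

The last term contributes $b_t$.

*The total weight of a gradient.* Set $w_j=q^{(t-H-j)_+}$ for $j<t+R$, and $w_j=0$ otherwise. Suppose $I_s$ is nonempty. Then $v_s(t)<T_s$, so $m_sv_s(t)\ge t-H$. Also $m_s(k+1)\le t+R$ for all $k\in I_s$. For fixed $j$, the nonzero weights $a_{s,k}^j$ with $k\in I_s$ therefore form a geometric progression with ratio $1-\alpha_s$ and first term

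$$\frac{\alpha_s}{m_s}\,q^{(m_sv_s(t)-m_s\lfloor j/m_s\rfloor)_+}\le\frac{\alpha_s}{m_s}w_j.$$

Sum this progression and its squares. Since $\alpha_s\le m_s\alpha\le1/4$,

$$\sum_{k\in I_s}m_sa_{s,k}^j\le w_j,\qquad \sum_{k\in I_s}m_s(a_{s,k}^j)^2\le\frac{\alpha_sw_j^2}{m_s(2-\alpha_s)}\le\frac47\alpha w_j. \tag{17}$$

These bounds also hold when $I_s$ is empty. By (7),

$$\sum_jw_j=R+H+\frac q\alpha\le2R,\qquad \sum_jw_j|j-t|\le\frac{R^2}2+\frac{H(H+1)}2+\frac H\alpha+\frac1{\alpha^2}\le\frac32R^2.$$

*Drift.* By (17), Assumption 1 and (15), the first term of (16) contributes at most

$$\sum_jw_j\|\nabla F(y^j)-h\|_*\le1.7L\eta\overline\gamma\Big(\frac32+\frac25\Big)R^2\le3.4LrR.$$

*Noise.* Since $m_sv_s(j)\le j$, the read $y^j$ depends only on $\xi_0,\dots,\xi_{j-1}$. By Assumption 3, the $\epsilon^j$ are martingale differences with $\mathbb E\|\epsilon^j\|_2^2\le\sigma^2$. Their orthogonality within each block and (17) give

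$$\mathbb E\sum_s\sum_{k\in I_s}m_s\|N_s^k\|_2^2\le\frac47\alpha\sum_{j=0}^{T-1}w_j\,\mathbb E\|\epsilon^j\|_2^2\le\frac87\alpha\sigma^2R.$$

For each stage, list every $N_s^k$ with $k\in I_s$ exactly $m_s$ times. By (14), the lists can be padded with zeros to a common length $p\le6R/5$. Their $i$th entries form a vector $Z^i\in\mathcal X$. By Cauchy–Schwarz, the noise contributes

$$\mathbb E\sum_{i=1}^p\|Z^i\|_*\le\rho\Big(p\,\mathbb E\sum_{i=1}^p\|Z^i\|_2^2\Big)^{1/2}\le\sqrt{\tfrac{48}{35}}\,R\rho\sigma\sqrt\alpha\le1.2R\rho\sigma\sqrt\alpha.\qquad\square$$

**The recurrence.** Apply (11) from $y^t$ to $y^{t+R}$. By (15), the quadratic term is at most $\frac L2(2.04r)^2\le2.2Lr^2$. The linear term is a sum over the updates in the round. With $h=\nabla F(y^t)$, Lemma 1 gives

$$F(y^{t+R})\le F(y^t)-0.3\eta\underline\gamma\sum_sm_s|I_s|\,\|h_s\|_{s,*}+2\eta\overline\gamma\sum_s\sum_{k\in I_s}m_s\|d_s^{k+1}-h_s\|_{s,*}+2.2Lr^2.$$

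In a full round, (14) shows that the subtracted term is at least $\frac14\eta\underline\gamma R\|h\|_*$. In any other round we discard it. Take expectations and apply Lemma 2 and Assumption 2. With $\theta=cR=\mu r/(4\kappa)\le1/48$ and $\mathcal E=9Lr^2+2.4r\rho\sigma\sqrt\alpha$, this yields

$$\boxed{\Delta_{t+R}\le\big(1-\theta\,\mathbf 1\{\text{the round is full}\}\big)\Delta_t+\mathcal E+2\eta\overline\gamma\,b_t.} \tag{18}$$

Let $n=\lfloor T/R\rfloor$, and use the rounds starting at $0,R,\dots,(n+1)R$. They end at $x^{\rm out}$ because $(n+2)R\ge T+H$. All but the first and the last two are full. Each update lies in exactly one round, and $\sum_{k\ge0}m_sq^{m_s(k+1)}\le\sum_{i\ge0}q^i=1/\alpha$, so the $b_t$ sum to at most $G/\alpha$. Unrolling (18) gives

$$\mathbb E[F(x^{\rm out})-F_*]\le(1-\theta)^{n-1}\Delta_0+\Big(\frac1\theta+3\Big)\mathcal E+\frac{2\eta\overline\gamma G}\alpha.$$

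For the first term, Bernoulli's inequality gives $1-\theta\le(1-c)^R$. Hence

$$(1-\theta)^{n-1}\le(1-\theta)^{n+1}+2\theta\le(1-c)^T+2\theta,$$

and $2\theta\Delta_0\le Lr/\mu$ by (12). For the second term,

$$\Big(\frac1\theta+3\Big)\mathcal E\le\frac{17}{16}\cdot\frac\kappa\mu\big(36Lr+9.6\rho\sigma\sqrt\alpha\big)\le\frac\kappa\mu\big(39Lr+11\rho\sigma\sqrt\alpha\big).$$

This proves (9) when $T\ge3R$.

**The remaining parameter ranges.** Here we use only (11), (12), and the fact that an update moves its block by at most $2\eta\overline\gamma m_s$.

*Short runs: $\mu r\le1/12$ and $T<3R$.* We have $\|x^{\rm out}-x^0\|\le6r$, so

$$F(x^{\rm out})-F_*\le\Delta_0+6rG+18Lr^2\le\Delta_0+13.5Lr/\mu.$$

Also $\Delta_0-(1-c)^T\Delta_0\le cT\Delta_0\le1.5Lr/\mu$. Thus (9) holds whenever $\mu r\le1/12$. By (7) and $11<8\sqrt2$, each term of (9) is at most the corresponding term of $\mathcal B$, so (8) holds too.

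*Large steps: $\mu r>1/12$.* In this range $\mathcal B$ exceeds the a priori bound in (12). Take $t=K_T-1\ge T-M$, so that $\|x^{\rm out}-y^t\|\le D:=2\eta\overline\gamma(H+M)$. As in the source's Lemma 2, (11) and (12) give

$$\mathbb E[F(x^{\rm out})-F_*]\le\Delta_t+D\sqrt{2L\Delta_t}+\frac L2D^2\le\Big(\frac{\sqrt{2L}}\mu(1+\beta)+\sqrt{2L}\,\eta\overline\gamma(M-1)\Big)^2,$$

where $\beta=\mu\eta\overline\gamma(H+1)\le\mu r$. Since $c\le1$, we have $2+\beta\le2P+4\kappa\le6\kappa P$. Together with $1<12\mu r$ and (7), this gives

$$\frac{2L}{\mu^2}(1+\beta)^2=\frac{2L}{\mu^2}\big(1+\beta(2+\beta)\big)\le\frac{36\kappa PLr}\mu\le\mathcal B.$$

This proves (8) in every case.

**Choice of stage stepsizes.** For fixed $\underline\gamma$, every term in $\mathcal B$ and (8) is nondecreasing in $\overline\gamma$. The minimum is therefore at $\overline\gamma=\underline\gamma$, and this choice preserves the hypotheses. □

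### Proof of part (ii): parameter selection and iteration complexity

Now $\underline\gamma=\overline\gamma=1/(2T)$ and $\kappa=1$. By (7) and (10),

$$T\ge\frac{80L\eta R}{\mu\varepsilon},\qquad\text{equivalently}\qquad \frac{Lr}\mu\le\frac\varepsilon{160}.$$

By (12) and (4), $\varepsilon<2L/\mu^2$ and $\mu\eta\ge16\log4$. Hence $c\le\mu r\le1/80$ and $T\ge40\mu\eta R\ge3R$, so (9) applies.

We bound its four terms in order.

1. By (4), the first is at most $e^{-\mu\eta/8}\Delta_0\le(\varepsilon/(4\Delta_0))^2\Delta_0\le\varepsilon/16$.
2. The drift term is $40Lr/\mu\le\varepsilon/4$.
3. By (5), the noise term is at most $11\varepsilon/\sqrt{2048}<\varepsilon/4$.
4. By (7) and (12), the initialization term is at most $2rG\le4Lr/\mu\le\varepsilon/40$.

Their sum is less than $3\varepsilon/5$.

Finally, the estimates above show that the second entry of the maximum in (10) is at least $3R>2M$. Substituting $\eta=16\Lambda/\mu$ and $1/\alpha=\max\{4M,\ 2048\rho^2\sigma^2/(\mu^2\varepsilon^2)\}$ into that entry gives (6). □

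**Remark 1** (Nesterov momentum). The variant of Maranjyan et al. (2026) passes $(1-\alpha_s)d_s^{k+1}+\alpha_s\bar g_s^k$ to the oracle. Lemma 1 holds with this vector in place of $d_s^{k+1}$. The weights in Lemma 2 become

$$(1-\alpha_s)a_{s,k}^j+\frac{\alpha_s}{m_s}\mathbf 1\{\lfloor j/m_s\rfloor=k\}\le2a_{s,k}^j.$$

They still sum to one, and they put less mass on $j<0$. The first bound in (17) persists because $w_j=1$ whenever $\lfloor j/m_s\rfloor\in I_s$. The second grows by a factor of at most four. Only the noise term of (9) changes, by a factor of at most two, so (4), (5) and (10) still give accuracy below $\varepsilon$.
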